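# Frequency-Dependent Competitive Analysis for Online Coverage Maximization with Large Capacities through Pinning and Pairing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Online Capacitated Coverage Maximization under known i.i.d. arrivals with unit rates, where at most $\Delta$ worker types can cover any given skill of a task. For large capacities, Xu (2024) proved a competitive ratio of $1-1/e+\Theta(e^{-\Delta})$. We ask how far this can be improved in polynomial time.

Assuming the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{RP}$, no polynomial-time policy exceeds $1-1/e+O(\log\Delta/\Delta)$, even with a single task or with no capacities. We match this bound for large $\Delta$ when the capacities and the horizon are at least $\Delta^2$ and one of two conditions holds: each worker type neighbors at most $\Delta^{3/4}$ tasks, or each task's neighbors have standalone values within a factor $\Delta^{1/5}$. On each of these classes, the optimal ratio is therefore $1-1/e+\Theta(\log\Delta/\Delta)$ under the same assumptions.

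Without either condition, we obtain $1-1/e+\Omega(1/\Delta)$ for sufficiently large capacities and horizon. The natural linear programs cannot certify more, and the extra logarithm comes from the randomness of the arrivals.

## 1. Introduction

A crowdsourcing platform assigns arriving workers to tasks and earns a reward for every requested skill that gets covered. Xu (2023) modeled this as *Online Capacitated Coverage Maximization* (**OCCM**). The problem inherits the computational barrier of $1-1/e$ from maximum coverage (Feige, 1998; Kapralov et al., 2013).

Xu (2024) showed that the barrier can be passed when capacities are large and each skill is covered by few worker types. That paper also pointed to the difficulty of proving hardness as a function of its parameters, and gave a bound only for $\Delta=1$, relative to its linear program. We address the dependence on $\Delta$ for large capacities.

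### 1.1. Main Model

There is a bipartite graph $(I,J,E)$ of tasks and worker types. In each of $T=|J|$ rounds, a uniformly random type arrives, so every type has rate one. The worker is immediately rejected or assigned to one neighboring task.

Task $i$ has neighbors $\mathcal N_i$ and a capacity $b_i$, which may be infinite. Write $b=\min_i b_i$. Each task-skill pair $\lambda$ of task $i$ has a weight $w_\lambda>0$ and a set $\mathcal N_\lambda\subseteq\mathcal N_i$ of types that cover it. The goal is to maximize the expected weight of covered pairs.

The *standalone value* $W_{ij}$ is the total weight of the pairs of task $i$ that type $j$ covers. We delete edges with $W_{ij}=0$. Three parameters will matter:

- The *frequency* $\Delta$ is an upper bound on every $|\mathcal N_\lambda|$.
- The *degree* $D$ is the largest number of tasks adjacent to one type.
- The *spread* $L$ is the largest ratio $W_{ij}/W_{ij'}$ over two edges at the same task.

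Throughout, $p=1-1/e$ and $\tau=1-e^{-\Delta}$.

### 1.2. Preliminaries

**Competitive Ratio (CR).** A policy has CR $\rho$ if its expected value is always at least $\rho\cdot\mathrm{OPT}$. Here OPT is the expected value of a clairvoyant who sees all arrivals.

We analyze our policies in the *Poisson model*, where the number of rounds is $\mathsf{Pois}(T)$. The arrival counts $N_j$ are then independent $\mathsf{Pois}(1)$ variables.

**Lemma 1.** *[Appendix A] A policy with CR $\rho$ in the Poisson model yields one with CR $\rho-T^{-1/2}$ in the $T$-round model.*

**Benchmark Linear Program (LP).** Let $p_s=\Pr[\mathsf{Pois}(1)\ge s]$, so that $p_1=p$ and $\sum_{s\ge1} p_s=1$. Define the polymatroid

$$\mathcal P=\Big\{z\in\mathbb R_{\ge0}^I:\ \sum_{i\in S}z_i\le p_1+\dots+p_{|S|}\ \text{ for all }S\subseteq I\Big\}.$$

Vectors $x$ are indexed by $E$. For a pair $\lambda$ of task $i$, write $x_\lambda=\sum_{j\in\mathcal N_\lambda}x_{ij}$. Consider

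$$\max\sum_\lambda w_\lambda y_\lambda\quad\text{s.t.}\quad 0\le y_\lambda\le\min(\tau,x_\lambda),\qquad \sum_jx_{ij}\le b_i,\qquad x_{\cdot j}\in\mathcal P.\tag{1}$$

Sorting gives a separation oracle for $\mathcal P$. We suppress numerical errors, which can be made smaller than $\mathrm{OPT}/T$ in polynomial time.

**Lemma 2.** *In the Poisson model, the clairvoyant's assignment probabilities $x_{ij}$ and covering probabilities $y_\lambda$ are feasible for LP (1).*

*Proof.* We may assume that the clairvoyant uses each edge at most once. It then gives type $j$ to at most $\min(|S|,N_j)$ tasks in $S$, and $\mathsf E\min(|S|,N_j)=p_1+\dots+p_{|S|}$. A pair can be covered only if a type in $\mathcal N_\lambda$ arrives, so $y_\lambda\le\tau$. The other constraints are immediate. ∎

### 1.3. Overview of Algorithms and Techniques

Independent rounding gets close to $1-1/e$ only when the clairvoyant covers most pairs exactly once. But each type is absent with probability $1/e$. To cover a pair with failure probability polynomially small in $\Delta$, the clairvoyant needs $\Omega(\log\Delta)$ substitutes for the worker it normally uses.

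We turn this observation into a linear constraint by *pinning*, that is, conditioning on a small random part of the clairvoyant's solution. After pinning, each type has a short list of possible substitutes on average. For a typical pair $\lambda$, $\Omega(\log\Delta)$ of them lie in $\mathcal N_\lambda$.

Since $|\mathcal N_\lambda|\le\Delta$, two random types covering $\lambda$ share a substitute with probability $\Omega(\log\Delta/\Delta)$. Our policy *pairs* such types and correlates them negatively, which saves that much duplicate coverage.

### 1.4. Main Contributions

**Theorem 1.** *[Section 2] For every $\Delta\ge1$ and $b\ge2$, a polynomial-time policy achieves a CR of $\rho(\Delta)-O(\sqrt{\log b/b}+T^{-1/2})$, where*

$$\rho(\Delta)=\frac{1-(1-\tau/\Delta)^\Delta}{\tau}=1-\frac1e+\frac1{2e\Delta}+O(\Delta^{-2}).$$

*Even as $b\to\infty$, no policy guarantees more than $\rho(\Delta)$ times the value of LP (1), or of the LP of Xu (2024).*

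*Table 1. Guarantees as $b,T\to\infty$, rounded to three decimals.*

| $\Delta$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Xu (2024) | 0.741 | 0.669 | 0.646 | 0.637 | 0.634 |
| Theorem 1 | 1 | 0.784 | 0.717 | 0.688 | 0.674 |

**Remarks on Theorem 1.** This baseline combines two known tools: the lossless rounding of Aouad and Ma (2022) and the bounded-frequency estimate of Ageev and Sviridenko (2004). The value 1 at $\Delta=1$ is consistent with the upper bound of 0.896 in Xu (2024), which is relative to a weaker LP. Our main results are the next two theorems.

**Theorem 2.** *[Section 3 and Appendix B] There are constants $c>0$ and $\Delta_0$ with the following property. For $\Delta\ge\Delta_0$, a polynomial-time policy achieves a CR of*

$$1-\frac1e+c\,\frac{\ln\Delta}{\Delta}$$

*on every instance with $b,T\ge\Delta^2$ that satisfies $D\le\Delta^{3/4}$ or $L\le\Delta^{1/5}$.*

**Theorem 3.** *[Appendix C] Assume the Unique Games Conjecture (UGC) and $\mathrm{NP}\ne\mathrm{RP}$. There is a constant $C$ such that, for every sufficiently large fixed $\Delta$, no randomized polynomial-time policy achieves a CR of*

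$$1-\frac1e+C\,\frac{\ln\Delta}{\Delta}.$$

*This holds on each of the following families:*

*(a) instances with one task, $L\le2$, and both $b$ and $T/b$ above any prescribed constant;*

*(b) instances with no capacities, $L\le2$, and $T$ above any prescribed constant.*

**Remarks on Theorems 2 and 3.** (1) Both classes in Theorem 2 contain family (a), so the order $\log\Delta/\Delta$ is tight on each. The first class allows arbitrary weights and includes all single-task instances with $b,T\ge\Delta^2$. (2) The margin is larger by a factor $\Theta(\log\Delta)$ than the one LP (1) can certify. Under UGC, it also exceeds the margin for offline maximum coverage of the same frequency, which is $O(1/\Delta)$ by Lemma 8. (3) Theorem 2 is asymptotic, and our constants are far from practical. (4) For general instances with large capacities, a logarithmic gap remains between Theorems 1 and 3. (5) A proof of UGC was recently announced (OpenAI, 2026). We state it as a hypothesis.

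**Other Related Work.** Huang and Shu (2021) used Poisson tail constraints on the offline side of a matching LP. Dütting et al. (2026) determined the optimal ratio for unweighted online stochastic matching.

Information-theoretic bounds for coverage were recently proved in the secretary model by Abdi et al. (2026). Udwani and Wajc proved one under known i.i.d. arrivals, as reported by Esfandiari and Hajiaghayi (2026, Section 9.3). Our bounds concern polynomial-time policies with unit rates and bounded frequency.

The pinning inequality we use is standard (Montanari, 2008; Barak et al., 2011; Raghavendra and Tan, 2012). The new step is to combine it with the independence of the arrivals to obtain LP constraints. Our offline gadget adapts Austrin and Mossel (2009). See also Barman et al. (2019) for Unique Games reductions to coverage.

## 2. A List-Based Policy: LIST

An *offer rule* sends each arrival to at most one task and ignores capacities. Let $Z_{ij}$ indicate that some copy of $j$ is offered to $i$. A pair $\lambda$ of task $i$ is *offered* if $Z_{ij}=1$ for some $j\in\mathcal N_\lambda$. The *value* of the rule is the expected weight of offered pairs.

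A rule is *valid* if, for every task $i$, we have $\sum_j\mathsf EZ_{ij}\le b_i$ and

$$\mathsf E\prod_jg_j(Z_{ij})\le\prod_j\mathsf Eg_j(Z_{ij})\tag{2}$$

whenever the functions $g_j\ge0$ are all nondecreasing or all nonincreasing.

**Lemma 3.** *[Appendix A] A valid offer rule can be turned into a policy that obtains a $1-O(\sqrt{\log b/b})$ fraction of its value.*

Every vertex of $\mathcal P$ places $p_1,\dots,p_k$ on $k$ distinct tasks and zero elsewhere, for some $k\ge0$ (Edmonds, 1970). We identify the vertex with this ordered list of tasks.

> **Algorithm 1: LIST$(z)$**, where $z_{\cdot j}\in\mathcal P$ and $\sum_jz_{ij}\le b_i$.
>
> **Offline Phase:** Write each $z_{\cdot j}$ as a convex combination of vertices. Sample one list for each type, independently.
>
> **Online Phase:** Offer the $s$-th copy of $j$ to the $s$-th task on its list, if there is one.

For each task $i$, the variables $Z_{ij}$ are independent with means $z_{ij}$. Hence LIST is valid.

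*Proof of Theorem 1.* Run LIST on an optimal solution of LP (1). By the AM–GM inequality and concavity, $\lambda$ is offered with probability

$$1-\prod_{j\in\mathcal N_\lambda}(1-x_{ij})\ge1-(1-y_\lambda/\Delta)^\Delta\ge\rho(\Delta)\,y_\lambda.$$

Lemmas 1–3 give the guarantee.

For the last claim, take one task and $n$ types, with one skill for each $\Delta$-subset of the types. Give the skills equal weights summing to one, and let $b=\lceil\tau n/\Delta\rceil$. The solution $x\equiv\tau/\Delta$ has value $\tau$ in both LPs. As $n\to\infty$, any $b$ types cover weight at most $1-(1-\tau/\Delta)^\Delta+o(1)$. ∎

## 3. A Pairing-Based Policy: PAIR

In this section and Appendix B, $\Delta$ is sufficiently large and $o(1)$ refers to $\Delta\to\infty$, uniformly over instances. Set

$$\varepsilon=\Delta^{-1/200},\quad K=\Delta^{1/5},\quad r=\lfloor\ln(1/\varepsilon)\rfloor,\quad d=K\varepsilon^{-7}=\Delta^{0.235},\quad\gamma=10^{-6}r/\Delta.$$

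We solve two programs and round the one with the larger value.

### 3.1. A Concave Program

Let $\beta=1/(6D)$ and $G(x)=\sum_\lambda w_\lambda(1-e^{-x_\lambda})$. Define

$$G^*=\max\Big\{G(x):\ \sum_jx_{ij}\le b_i,\quad x_{\cdot j}\in(1+\beta)\mathcal P\Big\}.\tag{3}$$

**Lemma 4.** *If $x$ is feasible for (3) and $z_{ij}=1-e^{-x_{ij}}$, then LIST$(z)$ is well defined and has value $G(x)$.*

*Proof.* Since $z\le x$, we only need to check that $z_{\cdot j}\in\mathcal P$. Let $S$ be a nonempty set of neighbors of $j$. Put $s=\sum_{i\in S}x_{ij}/(1+\beta)$, so that $s\le p_1+\dots+p_{|S|}\le1$.

If $s\le1/2$, then $\sum_{i\in S}z_{ij}\le7/12<p_1$. Otherwise, concavity and the bound $1-e^{-a}\le a-a^2/3$ on $[0,1]$ give

$$\sum_{i\in S}z_{ij}\le(1+\beta)D\big(1-e^{-s/D}\big)\le(1+\beta)\,s\Big(1-\frac{s}{3D}\Big)\le(1+\beta)(1-\beta)s\le s.\qquad∎$$

### 3.2. An LP with Substitutes

For $j,k\in\mathcal N_i$, a variable $h_{ijk}$ records the extent to which $k$ is a substitute for $j$ at task $i$. The variable $u_\lambda$ measures the mass covering $\lambda$ that has $r$ substitutes inside $\mathcal N_\lambda$. Over $(x,y)$ feasible for LP (1), we solve

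$$\max\ \sum_\lambda w_\lambda\big(p\,y_\lambda+\gamma(2u_\lambda-y_\lambda)\big)\tag{4}$$

subject to

$$0\le h_{ijk}\le x_{ij},\qquad\sum_kh_{ijk}\le d\,x_{ij},\qquad\sum_jh_{ijk}\le d\,x_{ik},\tag{5}$$

$$0\le u_\lambda\le y_\lambda,\qquad u_\lambda\le\sum_{j\in\mathcal N_\lambda}\min\Big(x_{ij},\ \frac1r\sum_{k\in\mathcal N_\lambda}h_{ijk}\Big).\tag{6}$$

Given a solution, let $a_{ijk}=h_{ijk}/x_{ij}$, with $0/0=0$. Let $x_0=\varepsilon/d^2=\Delta^{-0.475}$, and define

$$c_{ijj'}=\min\Big(1,\sum_{k:\,x_{ik}\le x_0}a_{ijk}a_{ij'k}\Big).$$

By (5),

$$\sum_{j'}x_{ij'}c_{ijj'}\le\sum_{k:\,x_{ik}\le x_0}a_{ijk}\cdot d\,x_0\le d^2x_0=\varepsilon.\tag{7}$$

Let $\mathcal D_j$ be the distribution that selects task $i$ with probability $x_{ij}$ and rejects with the remaining probability.

> **Algorithm 2: PAIR$(x,h)$**
>
> **Offline Phase:**
> 1. Independently draw a *favorite* $\phi_j\sim\mathcal D_j$ for each type.
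> 2. Join any two types $j,j'$ with the same favorite task $i$, independently with probability $c_{ijj'}$. Call them *partners* if neither is joined to another type.
> 3. For each two partners, make a uniformly random one *loyal* and the other not. Make each remaining type loyal with probability $1/2$. All these coins are independent.
>
> **Online Phase:** Send the first copy of a loyal type $j$ to $\phi_j$. For every other arrival of any type $j$, use a fresh sample from $\mathcal D_j$.

The choice between partners is a pipage step in the sense of Ageev and Sviridenko (2004).

**Lemma 5.** *[Appendix B.1] For any feasible solution of LP (4), PAIR is valid. If we run LIST$(x)$ or PAIR$(x,h)$, each with probability $1/2$, then every $\lambda$ is offered with probability at least $p\,y_\lambda+\gamma(2u_\lambda-y_\lambda)$.*

**Lemma 6.** *[Appendix B.3] Suppose $D\le\Delta^{3/4}$ or $L\le K$. If $G^*\le(p+\ln\Delta/\Delta)\,\mathrm{OPT}$, then LP (4) has value at least $(p+\gamma/2)\,\mathrm{OPT}$.*

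*Proof of Theorem 2.* By Lemma 6, one of the programs (3) and (4) has value at least $(p+\gamma/2)\,\mathrm{OPT}$. Lemmas 4 and 5 attain that value with valid offer rules. For $b,T\ge\Delta^2$, Lemmas 1 and 3 reduce the ratio by $O(\sqrt{\log\Delta}/\Delta)=o(\gamma)$. Finally, $\gamma=\Theta(\log\Delta/\Delta)$. ∎

## 4. Conclusions and Future Work

With large capacities, bounded frequency raises the achievable ratio above $1-1/e$ by an amount polynomial in $1/\Delta$. Under UGC and $\mathrm{NP}\ne\mathrm{RP}$, the optimal polynomial-time margin is $\Theta(\log\Delta/\Delta)$ when the degree or the spread is moderate.

We have not determined the exact order when both are large. In that case, pinning many low-value assignments may reveal whether a high-value worker arrived, and our argument breaks down. The dependence on $\Delta$ for small capacities is also left open here.

## A. Proofs of Lemmas 1 and 3

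*Proof of Lemma 1.* Let $\mathrm{OPT}(n)$ be the clairvoyant's value with $n$ rounds. It is nondecreasing in $n$. Also, $\mathrm{OPT}(n)/n$ is nonincreasing, as one sees by keeping a random subset of the arrivals.

Draw $M\sim\mathsf{Pois}(T)$, and note that $\mathsf E(M-T)^+=\mathsf E(T-M)^+\le\sqrt T/2$. It follows that $\mathsf E\,\mathrm{OPT}(M)\ge(1-\frac1{2\sqrt T})\mathrm{OPT}(T)$.

If $M\le T$, feed the policy the first $M$ arrivals. Otherwise, place the real arrivals at $T$ uniformly random positions among $M$, and simulate the rest. The first worker covering any pair is then real with probability $T/M$. The loss is at most

$$\mathsf E[(1-T/M)^+\mathrm{OPT}(M)]\le\mathrm{OPT}(T)/(2\sqrt T).\qquad∎$$

*Proof of Lemma 3.* Let $\xi=\sqrt{2\ln b/b}$. Keep each edge independently with probability $1-\xi$. Accept the first offer on a kept edge if capacity remains. The indicators $Z'_{ij}$ of kept offered edges still satisfy (2).

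Let $O_i$ be the event $\sum_jZ'_{ij}>b_i$. Using (2) and $(1-\xi)(e^\xi-1)\le\xi-\xi^2/2$, we get

$$\Pr[Z'_{ij}=1,\,O_i]\le e^{-\xi b_i}\,\mathsf E\Big[Z'_{ij}\prod_{k\ne j}e^{\xi Z'_{ik}}\Big]\le e^{-\xi^2b_i/2}\,\mathsf EZ_{ij}\le\frac{\mathsf EZ_{ij}}b.$$

Likewise $\Pr[O_i]\le1/b$. Thus overflow costs a pair $\lambda$ at most $\frac1b\min(1,\sum_{j\in\mathcal N_\lambda}\mathsf EZ_{ij})$. By the nonincreasing case of (2), this minimum is at most $2\Pr[\lambda\text{ is offered}]$. The policy therefore retains a $1-\xi-2/b$ fraction of the value. ∎

## B. Proofs of Lemmas 5 and 6

Both proofs use the following inequality. For $0\le y\le\min(1,x)$,

$$1-e^{-x}-py\ \ge\ \frac y6\min(1,\ 1+x-2y).\tag{8}$$

On $[0,1]$, the function $1-e^{-x}-px$ vanishes at both ends and has second derivative at most $-1/e$. So for $x\le1$, the left side is at least $x(1-x)/6+p(x-y)$. For $x\ge1$, it equals $e^{-1}(1-e^{1-x})+p(1-y)$, which is at least $\min(1,x-1)/6+(1-y)/3$. Each bound implies (8).

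### B.1. Proof of Lemma 5

Fix a task $i$ and drop its index.

**Validity.** Given all offline choices, the variables $Z_j$ are independent. Let $m_j^+$ and $m_j^-$ be the probabilities of $Z_j=0$ when $j$ is loyal and when it is not. Then $m_j^-=e^{-x_j}$, and

$$m_j^+=e^{-1}\le m_j^-\ \text{ if }\phi_j=i,\qquad m_j^+=\mathsf E(1-x_j)^{(N_j-1)^+}\ge m_j^-\ \text{ otherwise.}$$

Put $\bar m_j=(m_j^++m_j^-)/2$ and $\psi_j=m_j^+-m_j^-$. These depend only on $\phi_j$. Since $\phi_j$ is itself a sample from $\mathcal D_j$, we have $\mathsf E\bar m_j=e^{-x_j}$. Each type is loyal with probability $1/2$ given the favorites and the partners, so $\mathsf EZ_j=1-e^{-x_j}\le x_j$.

Partners have the same favorite, so $\psi_j\psi_{j'}\ge0$ for them. Averaging over their coin gives

$$\tfrac12(m_j^+m_{j'}^-+m_j^-m_{j'}^+)=\bar m_j\bar m_{j'}-\tfrac14\psi_j\psi_{j'}.\tag{9}$$

The same identity applies to the conditional means of $g_j(Z_j)$ and $g_{j'}(Z_{j'})$. The subtracted term is then multiplied by $(g_j(0)-g_j(1))(g_{j'}(0)-g_{j'}(1))\ge0$. Dropping these terms and averaging over the independent favorites proves (2).

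**Easy cases.** Both rules offer $\lambda$ with probability at least $1-e^{-x_\lambda}\ge py_\lambda$. Call the excess over $1-e^{-x_\lambda}$ the *gain*.

The lemma is immediate if $u_\lambda\le y_\lambda/2$. It follows from (8) if $1+x_\lambda-2y_\lambda\ge1/2$, because $y_\lambda/12\ge\gamma(2u_\lambda-y_\lambda)$. In the remaining case, $y_\lambda>1/2$, $x_\lambda<3/2$ and $u_\lambda>1/4$. It then suffices to show that the average gain of the two rules is at least $\gamma$. Sums over types below range over $\mathcal N_\lambda$.

**The gain of LIST.** Since $1-x\le e^{-x-x^2/2}$, this gain is at least

$$e^{-3/2}\big(1-e^{-\sum_jx_j^2/2}\big)\ge\frac1{20}\sum_jx_j^2.$$

If some $x_j>x_0$, the average gain is at least $\Delta^{-0.95}/40\ge\gamma$. We may thus assume $x_j\le x_0$ for all $j\in\mathcal N_\lambda$.

**The gain of PAIR.** Let $F_{jj'}$ be the event that $j$ and $j'$ are partners and are the only types in $\mathcal N_\lambda$ with favorite $i$. These events are disjoint. By (7),

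$$\Pr[F_{jj'}]\ge x_jx_{j'}c_{jj'}\,(1-2\varepsilon)\prod_{l\in\mathcal N_\lambda}(1-x_l)\ge\tfrac12e^{-3}\,x_jx_{j'}c_{jj'}.$$

Given the favorites and the partners, (9) shows that $\lambda$ is missed with probability at most $\prod_{l\in\mathcal N_\lambda}\bar m_l$. This product has mean $e^{-x_\lambda}$.

On $F_{jj'}$, we have $|\psi_j|,|\psi_{j'}|\ge1/2$, and $\bar m_l\ge e^{-x_l}$ for the other types in $\mathcal N_\lambda$. The miss probability is then below the product by at least $e^{-2}/16$. Summing over unordered pairs and using $64e^5<10^4$, the gain of PAIR is at least $10^{-4}\sum_{j\ne j'}x_jx_{j'}c_{jj'}$.

**Counting shared substitutes.** For $j,k\in\mathcal N_\lambda$, choose $0\le a'_{jk}\le a_{jk}$ with $\sum_ka'_{jk}=\min(r,\sum_ka_{jk})$. Since $a_{jk}\le1$, we have $c_{jj'}\ge\frac1r\sum_ka'_{jk}a'_{j'k}$. Constraint (6) gives $\sum_{j,k}x_ja'_{jk}\ge ru_\lambda$. By Cauchy–Schwarz,

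$$\sum_{j,j'}x_jx_{j'}c_{jj'}\ge\frac1r\sum_k\Big(\sum_jx_ja'_{jk}\Big)^2\ge\frac{r\,u_\lambda^2}\Delta\ge\frac r{16\Delta}.$$

LIST supplies the diagonal terms of this sum, and PAIR supplies the others. The average gain is at least $10^{-4}r/(32\Delta)\ge\gamma$. ∎

### B.2. A Key Lemma and Its Proof

Set $\delta=1/d=\varepsilon^7/K$ and $\theta=\varepsilon^4/K$. Fix a task. Let $X_j$ indicate that the clairvoyant assigns type $j$ to it, and put $x_j=\mathsf EX_j$.

Let $A_j$ indicate that $j$ arrives. The $A_j$ are independent, $\Pr[A_j=0]=1/e$, and $X_j\le A_j$.

**Lemma 7.** *Let $V$ be a set of types with $x_j\ge\Delta^{-2}$. There are numbers $(h_{jk})_{j,k\in V}$ satisfying (5), and numbers $\iota_j\ge0$ with*

$$\sum_{j\in V}\iota_j\le3\theta\ln\Delta\sum_{j\in V}x_j,$$

*with the following property. If $U\subseteq V$ satisfies $\mathsf E\big|\sum_{j\in U}X_j-1\big|\le\delta$ and $\sum_{j\in U}\iota_j\le\varepsilon^3$, then*

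$$\sum_{j\in U}\min\Big(x_j,\frac1r\sum_{k\in U}h_{jk}\Big)\ge1-o(1).\tag{10}$$

*Proof.* Write $\mathsf H$ and $\mathsf I$ for entropy and mutual information in nats. For $j\in V$, we have $\mathsf H(X_j)\le x_j\ln(e/x_j)\le3x_j\ln\Delta$.

Draw $t$ uniformly from $[0,\theta]$. Let $R$ contain each element of $V$ independently with probability $t$. The *pinning* is $\Pi=(t,R,X_R)$. Define

$$\mu_j=\mathsf E[X_j\mid\Pi],\qquad\mu_{jk}=\mathsf E[X_jX_k\mid\Pi],\qquad\nu_j=\min(1,\varepsilon^{-2}\mu_j).$$

**Step 1: the pinning reveals little about arrivals.** Order $V$, and set $\iota_j=\mathsf I(A_j;\Pi,A_{<j})$. Independence of the $A_j$ and the chain rule give

$$\mathsf I(A_U;\Pi)\le\sum_{j\in U}\iota_j\quad\text{for all }U\subseteq V,$$

with equality for $U=V$. Moreover, $\mathsf I(A_V;\Pi)\le\mathsf H(X_R\mid t,R)\le\theta\sum_{j\in V}\mathsf H(X_j)$. This is the required bound on $\sum_j\iota_j$.

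**Step 2: each type has few substitutes.** For fixed $t$, let $f_j(t)=\mathsf E_R\,\mathsf H(X_j\mid X_R)$. Differentiating in $t$ gives

$$-f_j'(t)=\sum_{k\in V}\mathsf E_R\,\mathsf I(X_j;X_k\mid X_{R\setminus\{k\}})\ge\sum_{k\in V}\mathsf E_R\,\mathsf I(X_j;X_k\mid X_R).$$

Averaging over $t$ yields $\sum_k\mathsf I(X_j;X_k\mid\Pi)\le\mathsf H(X_j)/\theta$.

Given $\Pi$, say that distinct $j,k$ *repel* if $\mu_{jk}\le\mu_j\mu_k/2$. A relative entropy is a sum of nonnegative terms $P\ln(P/Q)-P+Q$. Keeping only the outcome $(1,1)$ shows that repelling types have mutual information at least $\frac{1-\ln2}2\mu_j\mu_k\ge\mu_j\mu_k/7$. Hence

$$\mathsf E\sum_{k\text{ repels }j}\mu_j\mu_k\le\frac{21\,x_j\ln\Delta}\theta.\tag{11}$$

Let $\Gamma_j$ consist of $j$ and the types that repel it. Define

$$h_{jk}=\mathsf E\big[\mu_j\,\nu_k\,\mathbf 1\{k\in\Gamma_j\}\big].$$

Clearly $h_{jk}\le x_j$. Repulsion is symmetric, so (11) bounds both the row sum and the column sum of $j$ by $(1+21\varepsilon^{-2}\ln\Delta/\theta)x_j\le d\,x_j$. This proves (5).

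**Step 3: most types in $U$ repel each other.** Let $S=\sum_{j\in U}X_j$. Let $\mathcal E$ be the event that no $j\in U\cap R$ has $X_j=1$. This event is determined by $\Pi$, and $\Pr[\mathcal E]\ge1-\theta\,\mathsf ES\ge1-2\theta$. Also,

$$\Pr[\mathcal E\mid X]=\mathsf E_t(1-t)^S\le\frac1{\theta(S+1)}.$$

Therefore $\mathsf E[\mathbf 1_{\mathcal E}S(S-1)]\le\mathsf E(S-1)^+/\theta\le\delta/\theta$. For $k\notin\Gamma_j$, we have $\mu_j\nu_k\le2\varepsilon^{-2}\mu_{jk}$. It follows that

$$\mathsf E\Big[\mathbf 1_{\mathcal E}\sum_{j\in U}\ \sum_{k\in U\setminus\Gamma_j}\mu_j\nu_k\Big]\le\frac{2\varepsilon^{-2}\delta}\theta=2\varepsilon.\tag{12}$$

**Step 4: $U$ contains many candidates.** Let $\mathcal B$ be the event $\sum_{k\in U}\nu_k<r$, and let $Q=\{k\in U:\mu_k\ge\varepsilon^2\}$. Both are determined by $\Pi$. On $\mathcal B$, we have $|Q|<r$ and $\sum_{k\in U\setminus Q}\mu_k<r\varepsilon^2$.

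Let $\mathcal F$ be the event that $\mathcal B$ holds and no type in $Q$ arrives. On $\mathcal F$, either $S=0$ or some $k\in U\setminus Q$ has $X_k=1$. Thus $\Pr[\mathcal F]\le\delta+r\varepsilon^2$.

If $A_U$ and $\Pi$ were independent with the same marginals, $\mathcal F$ would have probability at least $e^{-r}\Pr[\mathcal B]\ge\varepsilon\Pr[\mathcal B]$. By Step 1 and Pinsker's inequality, the two probabilities of $\mathcal F$ differ by at most $\varepsilon^{3/2}$. Hence

$$\Pr[\mathcal B]\le\delta/\varepsilon+r\varepsilon+\varepsilon^{1/2}=o(1).$$

**Step 5: conclusion.** By Jensen's inequality, the left side of (10) is at least

$$\mathsf E\sum_{j\in U}\mu_j\min\Big(1,\frac1r\sum_{k\in U\cap\Gamma_j}\nu_k\Big).$$

Outside $\mathcal B$, the minimum is at least $1-\sum_{k\in U\setminus\Gamma_j}\nu_k$. Restricting to $\mathcal E\setminus\mathcal B$ and applying (12), we obtain the lower bound

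$$\mathsf E[S\,\mathbf 1_{\mathcal E\setminus\mathcal B}]-2\varepsilon\ge\Pr[\mathcal E\setminus\mathcal B]-\delta-2\varepsilon=1-o(1).\qquad∎$$

### B.3. Proof of Lemma 6

Let $(x,y)$ be the clairvoyant's probabilities, and put $\sigma=\ln\Delta/\Delta$. The vector $x$ is feasible for (3), so

$$p\,\mathrm{OPT}\le G(x)\le G^*\le(p+\sigma)\,\mathrm{OPT}\le\mathrm{OPT}.$$

Call $1-e^{-x_\lambda}-py_\lambda$ the *slack* of $\lambda$. The total weighted slack is at most $\sigma\,\mathrm{OPT}$.

Let $S_\lambda$ be the number of types in $\mathcal N_\lambda$ that the clairvoyant assigns to the task of $\lambda$. Then $\mathsf E|S_\lambda-1|=1+x_\lambda-2y_\lambda$. Call $\lambda$ *tight* if this is at most $\delta/3$.

By (8), the other pairs contribute at most $(18\sigma/\delta)\,\mathrm{OPT}=o(\mathrm{OPT})$ to OPT. So the tight pairs have total weight at least $(1-o(1))\,\mathrm{OPT}$.

Let $W'_{ij}$ be the weight of the tight pairs of $i$ covered by $j$. Let $n_i=\sum_jx_{ij}$, and ignore tasks with $n_i=0$. We claim that there are thresholds $\omega_i$ with

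$$\sum_i\omega_in_i\le6K\ln\Delta\cdot\mathrm{OPT},\qquad\sum_iY_i=o(\delta)\,\mathrm{OPT},\qquad\text{where }Y_i=\sum_{j:\,W'_{ij}>\omega_i}x_{ij}W'_{ij}.\tag{13}$$

Call an edge *heavy* if $W'_{ij}>\omega_i$.

**Case $L\le K$.** Take $\omega_i=\max_jW_{ij}$. No edge is heavy, and $\sum_i\omega_in_i\le K\sum_\lambda w_\lambda x_\lambda$.

Pairs with $x_\lambda\le2$ contribute at most $3G(x)\le3\,\mathrm{OPT}$ to the last sum. Every other pair has slack above $1/5$, so these pairs have total weight at most $5\sigma\,\mathrm{OPT}$. Since $x_\lambda\le\Delta$, they contribute at most $5\ln\Delta\cdot\mathrm{OPT}$. This proves (13).

**Case $D\le\Delta^{3/4}$.** Let $G_i$ be the contribution of task $i$ to $G(x)$, and take $\omega_i=100G_i/n_i$. Then $\sum_i\omega_in_i\le100\,\mathrm{OPT}$.

Multiply $x_{ij}$ by $1+\beta$ on every heavy edge. Tight pairs still have $x_\lambda\le2$, so the value of task $i$ rises by at least $e^{-2}\beta Y_i$. By concavity, it remains at most $2G_i$. The total mass at $i$ is now at most

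$$n_i+\beta Y_i/\omega_i=n_i\Big(1+\frac{\beta Y_i}{100G_i}\Big).$$

Divide all entries of task $i$ by the factor in parentheses. The result is feasible for (3), and by concavity this costs at most $\beta Y_i/50$. The net increase is at least $\beta Y_i/10$. Therefore

$$\sum_iY_i\le\frac{10}\beta\big(G^*-G(x)\big)\le60D\sigma\,\mathrm{OPT}.$$

Since $D\sigma/\delta\le\Delta^{-0.015}\ln\Delta=o(1)$, this proves (13).

**Constructing the LP solution.** For each task, apply Lemma 7 to

$$V_i=\{j:\ x_{ij}\ge\Delta^{-2},\ W'_{ij}\le\omega_i\},$$

and set $h_{ijk}=0$ outside $V_i\times V_i$. For a tight pair $\lambda$ of task $i$, let $U_\lambda=\mathcal N_\lambda\cap V_i$. We check the two hypotheses of Lemma 7 for $U_\lambda$.

Types with $x_{ij}<\Delta^{-2}$ contribute at most $1/\Delta\le\delta/3$ to $x_\lambda$. The contribution of heavy edges to $x_\lambda$, summed over tight pairs with weights $w_\lambda$, equals $\sum_iY_i$. By (13) and Markov's inequality, it is at most $\delta/3$ except on pairs of total weight $o(\mathrm{OPT})$. On the remaining tight pairs, $\mathsf E|\sum_{j\in U_\lambda}X_{ij}-1|\le\delta$.

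For the second hypothesis, (13) gives

$$\sum_{\lambda\text{ tight}}w_\lambda\sum_{j\in U_\lambda}\iota_{ij}\le\sum_i\omega_i\cdot3\theta n_i\ln\Delta\le18\,\varepsilon^4\ln^2\Delta\cdot\mathrm{OPT}=o(\varepsilon^3)\,\mathrm{OPT}.$$

So this hypothesis also fails only on tight pairs of total weight $o(\mathrm{OPT})$.

Choose each $u_\lambda$ as large as (6) permits. Tight pairs have $y_\lambda\ge1-\delta/3$, so (10) gives $\sum_\lambda w_\lambda u_\lambda\ge(1-o(1))\,\mathrm{OPT}$. Since $\sum_\lambda w_\lambda y_\lambda=\mathrm{OPT}$, objective (4) is at least $(p+(1-o(1))\gamma)\,\mathrm{OPT}$. ∎

## C. Proof of Theorem 3

### C.1. An Offline Gadget

We use UGC in the following standard form (Khot, 2002; Khot and Regev, 2008). An instance is a bipartite graph $(U,V)$, regular on the side $V$, with a permutation $\pi_{uv}$ of $[R]$ on each edge. A labeling $\ell$ satisfies the edge $uv$ if $\pi_{uv}(\ell(v))=\ell(u)$. For every $\zeta>0$, there is an $R$ for which it is NP-hard to distinguish whether the best labeling satisfies at least a $1-\zeta$ fraction of the edges or at most a $\zeta$ fraction.

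We also use a theorem of Mossel (2010), stated as Theorem 2.5 in the arXiv version of Austrin and Mossel (2009). Fix a distribution on $\mathbb F_q^{\,q}$ that has full support and pairwise independent uniform coordinates. There are $k$ and $\kappa>0$, independent of $R$, with the following property. Let $a^1,\dots,a^q\in\mathbb F_q^R$ be formed from $R$ independent samples of this distribution. If every degree-$k$ influence of $g:\mathbb F_q^R\to[0,1]$ is below $\kappa$, then

$$\Big|\mathsf E\prod_sg(a^s)-(\mathsf Eg)^q\Big|\le1/q.$$

**Lemma 8.** *Assume UGC, and fix a prime $q\ge5$. Consider systems of $n$ sets, with $q$ dividing $n$, over a universe of total weight one. Suppose every element lies in at most $q$ sets and every set has weight in $[q/(2n),q/n]$. It is NP-hard to distinguish the following cases:*

- *Yes: some $n/q$ sets cover weight at least $1-3/q$.*
- *No: for every $\alpha$, any $\alpha n$ sets cover weight at most $1-(1-\alpha)^q+2/q$.*

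*Proof.* The sets are indexed by $(v,a)\in V\times\mathbb F_q^R$. The elements are the outcomes of the following experiment, weighted by their probabilities.

1. Choose $u$ with probability proportional to its degree. Choose independent random neighbors $v_s$ of $u$, for $s\in\mathbb F_q$.
2. Choose $a,a'\in\mathbb F_q^R$ uniformly. Form $a^s$ from $a+sa'$ by resampling each coordinate independently with probability $1/q$.

The element lies in the sets $(v_s,a^s\circ\pi_{uv_s})$. Each of these is uniform over the $n$ sets. Any two of them both equal a given set with probability at most $q^{-R}/n$. This gives the bounds on set weights.

In the Yes case, choose the sets $(v,a)$ with $a_{\ell(v)}=0$. With probability $1-1/q$, a unique $s$ satisfies $a_{\ell(u)}+sa'_{\ell(u)}=0$. The element is then covered unless that coordinate is resampled or the edge $uv_s$ is violated. Taking $\zeta\le1/q$ gives coverage at least $1-3/q$.

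In the No case, let $f_v(a)$ indicate that $(v,a)$ is not chosen, and put $g_u(a)=\mathsf E_{v\sim u}f_v(a\circ\pi_{uv})$. The uncovered weight is $\mathsf E_u\mathsf E\prod_sg_u(a^s)$, and $\mathsf E_u\mathsf Eg_u=1-\alpha$.

Suppose that, with probability more than $1/q$ over $u$, some coordinate has degree-$k$ influence at least $\kappa$ on $g_u$. Label $u$ by that coordinate. By convexity of influences, the corresponding coordinate has degree-$k$ influence at least $\kappa/2$ on $f_v$ for at least a $\kappa/2$ fraction of the neighbors $v$. Each $f_v$ has at most $2k/\kappa$ such coordinates, and we label $v$ by a random one. This satisfies at least a $\kappa^2/(4kq)$ fraction of the edges in expectation, which is impossible for small $\zeta$.

Mossel's theorem and Jensen's inequality now show that the uncovered weight is at least $(1-\alpha)^q-2/q$. ∎

At $\alpha=1/q$, the bound in the No case is at most $p+3/q$. We can make $n$ arbitrarily large by taking disjoint copies of the Unique Games instance.

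### C.2. Reductions to OCCM

Let $\varrho=\lceil100\ln\Delta\rceil$, and choose a prime $q\in[\Delta/(2\varrho),\Delta/\varrho]$. For each family, we construct a $T$-round instance with $m$ tasks and frequency at most $q\varrho\le\Delta$ such that:

- in the No case, every allocation has value at most $(p+3/q)m$;
- in the Yes case, the expected clairvoyant value is at least $(1-5/q)m$.

This suffices. In the Yes case, a policy with CR $p+9/q$ has expected value at least $(p+4/q)m$. Its value is at most $m$, so it exceeds $(p+3/q)m$ with probability at least $1/q$. Simulating the policy would give $\mathrm{NP}=\mathrm{RP}$. Finally, $9/q=O(\log\Delta/\Delta)$.

**Family (a).** Use one task with capacity $n/q$, whose skills are the elements of the universe. Create $\varrho$ types for each set, and add isolated types to increase $T$ as needed. The No bound follows from Lemma 8.

In the Yes case, each set of the good solution has an arriving type with probability at least $1-e^{-\varrho}\ge1-1/q$. Hence $\mathrm{OPT}\ge1-4/q$.

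**Family (b).** Take $m$ uncapacitated tasks, each with its own copy of the universe, and $T=mn/q$ types. Here $m$ is a sufficiently large multiple of $\varrho$, polynomial in $n$.

For every task and every set, draw $\varrho$ types uniformly and independently. These types cover that set for that task. If a task draws the same type twice, delete all its edges. Each task suffers this with probability at most $(n\varrho)^2/T\le1/(2q)$. The instance has $L\le2$.

In the No case, the $T$ arrivals give the tasks at most $n/q$ sets each on average. The function $1-(1-\alpha)^q$ is concave, so the total value is at most $(p+3/q)m$.

In the Yes case, call each combination of a task and a set of the good solution a *demand*. There are $T$ demands, and each is adjacent to its $\varrho$ drawn types. We show that, with probability $1-o(1)$ as $T\to\infty$, all but $T/q$ demands can be matched to distinct arrivals.

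Each unmatched demand loses weight at most $q/n$, for a total of at most $m/q$. For large $T$, deleted tasks and the failure event together lose at most $m/q$ more in expectation. The Yes bound follows.

To find the matching, note that $\mathsf Ee^{N_j}\le e^{e-1}<6$. The counts $N_j$ are negatively associated, so Chebyshev's inequality gives $\sum_je^{N_j}\le6T$ with probability $1-o(1)$. Fix such arrivals, and let $J^+$ be the set of types that arrive.

For a set $Q$ of $sT$ types, let $N(Q)$ be its number of arrivals and $\Gamma(Q)$ its set of adjacent demands. Jensen's inequality gives

$$N(Q)\le Ts\ln(6/s).$$

By Hall's theorem, it suffices to show that $N(Q)-|\Gamma(Q)|\le T/q$ for all $Q\subseteq J^+$. There are four ranges.

1. **$s\le q^{-2}$.** Here $N(Q)\le T/q$.

2. **$q^{-2}<s\le1/\varrho$.** Here $N(Q)\le\varrho|Q|/4$. The variable $|\Gamma(Q)|$ is binomial with mean at least $\varrho|Q|/2$. It falls below $\varrho|Q|/4$ with probability at most $e^{-\varrho|Q|/16}$. There are at most $(eq^2)^{|Q|}$ sets of this size. So with probability $1-o(1)$, every $Q$ in this range has $|\Gamma(Q)|\ge\varrho|Q|/4$.

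3. **$1/\varrho<s\le1/25$.** Here $N(Q)\le T\ln(150)/25<T/4$. Applying the previous range to a subset of size $T/\varrho$ gives $|\Gamma(Q)|\ge T/4$.

4. **$s>1/25$.** Suppose exactly $l$ demands have no neighbor in $Q$. Then $N(Q)-|\Gamma(Q)|\le l-|J^+\setminus Q|$, so a violation requires $l>T/q$ and $|J^+\setminus Q|<l$. For each $l$, there are at most $(eq)^{2l}$ choices of $Q$ and of these demands. For each choice, all $l$ demands avoid $Q$ with probability at most $e^{-\varrho l/25}\le\Delta^{-4l}$. The sum over $l>T/q$ is $o(1)$.

This proves the matching claim, and with it Theorem 3. ∎
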